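\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\title{Separating Orbits One Random Invariant at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a theorem of Dym and Gortler: if a semi-algebraic family of
invariants strongly separates the orbits of a group acting on a $D$ dimensional
semi-algebraic set, then almost every choice of $2D+1$ members of the family
separates orbits. The usual proof forms an incidence set and bounds the dimensions
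of its fibers and projections.

We give a simpler proof of the full theorem. A random invariant separates any
countably many prescribed pairs of orbits. If these are dense among the pairs that
remain to be separated, then the set of remaining pairs loses a dimension. After
$2D+1$ steps it is empty.

The argument needs no theorem on the dimension of fibers or images. It also gives
generic separation by $D+1$ invariants, without Sard's theorem.
\end{abstract}

A standard way to learn a function with known symmetries is to compute invariant
features of the input and pass them to an unconstrained model. Such a model can tell
two inputs apart only if the features do. One therefore wants features that
\emph{separate orbits}, and as few of them as possible.

Dym and Gortler \cite{DG} found a general way to obtain such features. They begin
with a family of invariants $p(\cdot,w)$ on a set $\M$ of dimension $D$, in which
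each fixed pair of distinct orbits is separated by almost every parameter $w$. They
prove that if $\M$ and $p$ are semi-algebraic, then $2D+1$ random parameters separate
all pairs at once. This yields small and efficiently computable separating sets for
permutations, rotations and many other actions on point clouds.

The number $2D+1$ suggests an explanation: pairs of points have $2D$ degrees of
freedom, and each new invariant should remove one. The proof in \cite{DG} does not
follow this explanation. Their hypothesis concerns a fixed pair and a varying
parameter, while the explanation concerns a fixed parameter and a varying pair. To
connect the two, they work in the product of the space of pairs with $2D+1$ copies of
the parameter space, and apply dimension theory to its projections. This leads to the
goal of this paper:

\medskip
\textbf{Goal:} Prove the theorem directly, by showing that each random invariant
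lowers the dimension of the set of unseparated pairs.

\subsection{Main results}
Our main result is a proof of this kind for the theorem of Dym and Gortler
(Theorem~\ref{thm:main}), with its hypotheses and conclusion unchanged. A small
example shows the process that the proof follows.

\begin{example}
Let $\{\pm1\}$ act on $\RR^2$ by multiplication, and let
$p(x,w)=\langle x,w\rangle^2$. Points $x,y$ lie in different orbits when $u=x-y$ and
$v=x+y$ are both non-zero, and these pairs form a set of dimension $4$. We have
$$p(x,w)-p(y,w)=\langle u,w\rangle\langle v,w\rangle .$$
Take $w_1,w_2,w_3$ pairwise linearly independent. A pair survives $w_1$ when $u$ or
$v$ is orthogonal to $w_1$, which leaves dimension $3$. It also survives $w_2$ when
the other vector is orthogonal to $w_2$, which leaves dimension $2$. None of these
pairs survives $w_3$.
\end{example}

In general the surviving pairs cannot be described explicitly, and we do not try to
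describe them. We only choose a countable dense subset of them. The hypothesis on
single pairs applies to countably many pairs at once, so the next random invariant
separates this whole subset. The new set of survivors thus has no interior in the old
one. For semi-algebraic sets this means that the dimension has dropped.

Table~\ref{table} compares the two proofs. Both use the Tarski--Seidenberg theorem,
the decomposition into manifolds by which dimension is defined, and the dimensions of
subsets and products. Our proof uses nothing else from real algebraic geometry. The
same dense set argument proves the generic separation theorem of \cite{DG}
(Theorem~\ref{thm:generic}).

\begin{table}[t]
\centering
\begin{tabular}{p{0.19\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
\hline
 & Proof in \cite{DG} & Proof given here\\
\hline\hline
Geometry done in & $\M\times\M\times(\RR^{D_w})^{2D+1}$ & $\M\times\M$\\
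\hline
Key step & fiber dimension inequality, proved with the rank theorem
 & a countable union of null sets is null\\
\hline
Last step & projections do not increase dimension & Fubini's theorem\\
\hline
Generic separation & Sard's theorem and the preimage theorem
 & the key step, once more\\
\hline
\end{tabular}
\caption{What each proof uses beyond their common background.}
\label{table}
\end{table}

\subsection{Related work}
\paragraph{Incidence sets}
The proof in \cite{DG} develops an argument of Balan, Casazza and Edidin \cite{BCE}
for phase retrieval. Sontag \cite{Sontag} had earlier used an incidence set to show
that $2r+1$ experiments identify an analytic model with $r$ parameters. The same
method underlies the refinement for max filters in \cite{CIMP} and the extensions to
subanalytic settings in \cite{AGARD,APSS}. Our Lemma~\ref{lem:zeros} is essentially
the semi-algebraic case of the finite witness theorem of Amir et al.\
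\cite[Theorem A.1]{AGARD}. Only its proof is our contribution.

\paragraph{Witness sequences}
A second route comes from complexity theory, where Koiran \cite{Koiran} obtained
short sequences of generic witnesses by counting transcendence degrees (see also
\cite[Section 4.3]{BC}). This count can be adapted to orbit separation. One must then
keep track of the fields over which sets are defined, and relate dimension to
transcendence degree. We need neither step.

\paragraph{One equation at a time}
Lowering dimension with one equation at a time is a classical idea. It gives the
familiar proof of Kronecker's theorem that an algebraic set in $n$-space is cut out
by $n+1$ equations. The closest recent use that we know of is by Gesmundo, Grosdos
and Uschmajew \cite{GGU}, for linear measurements on algebraic varieties. These
arguments rest on irreducibility: a polynomial that is non-zero at one point of an
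irreducible variety vanishes only on a set of lower dimension. Semi-algebraic
functions do not have this property, as $\max(z,0)$ shows, and piecewise linear
invariants are among the main examples in \cite{DG}. We replace the single test point
by a countable dense set. That a semi-algebraic subset without interior has lower
dimension is standard, but we are not aware of an earlier proof of the theorem based
on it.

\medskip
\textbf{Paper organization}
Section~\ref{sec:main} gives the background, the main theorem and its proof.
Section~\ref{sec:generic} treats generic separation, and
Section~\ref{sec:conclusion} notes a limitation of the method.

\section{Definitions and main theorem}\label{sec:main}
\subsection{Notation}
When a group $G$ acts on $\M$, we write $x\sim_G y$ if $x$ and $y$ lie in the same
orbit. The terms `null' and `almost every' refer to Lebesgue measure. A manifold is
always a non-empty smooth embedded submanifold of a Euclidean space, of constant
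dimension and without boundary.

\subsection{Mathematical background}
\paragraph{Real algebraic geometry}
A subset of $\RR^\ell$ is \emph{semi-algebraic} if it is a finite Boolean combination
of sets $\{q>0\}$, with $q$ a real polynomial. In particular it is a Borel set. A
function is semi-algebraic if its graph is. We use two textbook facts.
\begin{enumerate}
\item[(A)] \emph{Tarski--Seidenberg} \cite[Section 2.2]{BCR}. A set defined from
semi-algebraic sets and functions by finitely many Boolean operations and quantifiers
over real variables is semi-algebraic.
\item[(B)] \emph{Decomposition} \cite[Proposition 2.9.10]{BCR}. Every semi-algebraic
set $S$ is a finite union of semi-algebraic manifolds, which we call \emph{pieces}
of $S$.
\end{enumerate}

\paragraph{Dimension}
The dimension of $S$ is the largest dimension of a piece, with $\dim\emptyset=-1$. It
is independent of the decomposition, monotone under inclusion, and additive under
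products of non-empty sets \cite[Section 2.8]{BCR}. A semi-algebraic subset of
$\RR^\ell$ of dimension less than $\ell$ is null, because its pieces are. We also use
one fact from calculus.
\begin{enumerate}
\item[(C)] If $Y\subseteq Z$ are manifolds and $Y$ is not open in $Z$, then
$\dim Y<\dim Z$.
\end{enumerate}
Indeed, the inclusion has injective differential, so $\dim Y\leq\dim Z$, and in the
case of equality it is an open map by the inverse function theorem.

\paragraph{Separating families}
The following notions are from \cite{DG}.
\begin{definition}
Let $G$ act on a semi-algebraic set $\M$. A function on $\M$ is \emph{invariant} if
it is constant on orbits. Invariant functions $f_1,\ldots,f_m$ \emph{separate orbits}
if whenever $x\not\sim_G y$ we have $f_i(x)\neq f_i(y)$ for some $i$.

A \emph{semi-algebraic family of invariants} is a semi-algebraic function
$p:\M\times\RR^{D_w}\to\RR$, with $D_w\geq1$, such that each $p(\cdot,w)$ is
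invariant. It \emph{strongly separates} a pair $(x,y)$ if
$$\dim\{w\in\RR^{D_w}\mid p(x,w)=p(y,w)\}\leq D_w-1 .$$
It \emph{strongly separates orbits} if it strongly separates every pair with
$x\not\sim_G y$.
\end{definition}

\subsection{Main Theorem}
\begin{theorem}[Dym and Gortler \cite{DG}]\label{thm:main}
Suppose that a group $G$ acts on a semi-algebraic set $\M$ of dimension $D$, and that
$p:\M\times\RR^{D_w}\to\RR$ is a semi-algebraic family of invariants which strongly
separates orbits. Then the invariants
$$p(\cdot,w_1),\ldots,p(\cdot,w_{2D+1})$$
separate orbits for almost every $(w_1,\ldots,w_{2D+1})\in(\RR^{D_w})^{2D+1}$.
\end{theorem}

The induction is easiest to state for zeros of functions.

\begin{lemma}\label{lem:zeros}
Let $m\geq1$, let $Z$ be a semi-algebraic set with $\dim Z<m$, and let
$F:Z\times\RR^{D_w}\to\RR$ be semi-algebraic. Assume that for each $z\in Z$ we have
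$F(z,w)\neq0$ for almost every $w$. Then for almost every $(w_1,\ldots,w_m)$, the
functions $F(\cdot,w_1),\ldots,F(\cdot,w_m)$ have no common zero in $Z$.
\end{lemma}

\begin{proof}
We use induction on $m$. Call $(w_1,\ldots,w_m)$ \emph{bad} if there is a common
zero. By (A) the bad tuples form a semi-algebraic, and hence measurable, set. A tuple
that is bad for $Z$ is bad for one of its finitely many pieces, so we may assume that
$Z$ is a manifold.

Choose a countable dense set $C\subseteq Z$. A countable union of null sets is null,
so almost every $w_1$ satisfies $F(c,w_1)\neq0$ for all $c\in C$. Fix such a $w_1$.
The semi-algebraic set
$$Z'=\{z\in Z\mid F(z,w_1)=0\}$$
misses $C$, so none of its pieces is open in $Z$. By (C),
$$\dim Z'<\dim Z\leq m-1 .$$
If $m=1$, then $Z'$ is empty and $w_1$ is not bad. If $m>1$, the induction hypothesis
for $Z'$ shows that $(w_1,w_2,\ldots,w_m)$ is bad only for a null set of
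$(w_2,\ldots,w_m)$. As this holds for almost every $w_1$, the set of bad tuples is
null by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z=\{(x,y)\in\M\times\M\mid x\not\sim_G y\}$. By invariance and strong
separation, $x\not\sim_G y$ holds exactly when $p(x,w)\neq p(y,w)$ for some $w$. So
$Z$ is semi-algebraic by (A), and $\dim Z\leq\dim(\M\times\M)=2D$. Define on
$Z\times\RR^{D_w}$ the semi-algebraic function
$$F((x,y),w)=p(x,w)-p(y,w).$$
For each $(x,y)\in Z$, strong separation shows that $F((x,y),w)\neq0$ for almost
every $w$. Lemma~\ref{lem:zeros} with $m=2D+1$ now gives the theorem.
\end{proof}

\begin{remark}
The proof in \cite{DG} also shows that the non-separating tuples form a
semi-algebraic set of dimension less than $(2D+1)D_w$. This is not lost here. We have
shown that this set is semi-algebraic and null, so none of its pieces is open, and
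(C) applies.
\end{remark}

\section{Generic separation}\label{sec:generic}
Dym and Gortler also prove that $D+1$ invariants are enough if a lower dimensional
set of inputs may be ignored. Suppose that $G$ acts on a semi-algebraic set $\M$ of
dimension $D$. We call $\N\subseteq\M$ a \emph{singular set} if it is semi-algebraic,
is a union of orbits, and has dimension less than $D$.

\begin{definition}
Invariant functions $f_1,\ldots,f_m$ \emph{generically separate orbits} if there is a
singular set $\N$ such that, for all $x\in\M\setminus\N$ and $y\in\M$ with
$x\not\sim_G y$, we have $f_i(x)\neq f_i(y)$ for some $i$.
\end{definition}

\begin{theorem}[Dym and Gortler \cite{DG}]\label{thm:generic}
Let $\N$ be a singular set, and let $p:\M\times\RR^{D_w}\to\RR$ be a semi-algebraic
family of invariants which strongly separates every pair in
$$Z=\{(x,y)\in(\M\setminus\N)\times\M\mid x\not\sim_G y\}.$$
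Then $p(\cdot,w_1),\ldots,p(\cdot,w_{D+1})$ generically separate orbits for almost
every $W=(w_1,\ldots,w_{D+1})$.
\end{theorem}

\begin{proof}
A pair in $(\M\setminus\N)\times\M$ lies in $Z$ exactly when some $w$ separates it.
So by (A), the set $Z$ is semi-algebraic, and so is
$$\N_W=\{x\mid \text{there is } y \text{ with } (x,y)\in Z \text{ and }
p(x,w_i)=p(y,w_i) \text{ for all } i\}\subseteq\M\setminus\N .$$
The set $\N_W$ is a union of orbits, because $\N$ is and each $p(\cdot,w_i)$ is
invariant. It is enough to show that $\dim\N_W<D$ for almost every $W$, since
$\N\cup\N_W$ is then the required singular set.

Let $P$ be one of the finitely many pieces of $\M\setminus\N$, and choose a countable
dense set $C\subseteq P$. For $c\in C$, apply Lemma~\ref{lem:zeros} with $m=D+1$ to
the set $\{y\in\M\mid(c,y)\in Z\}$ and the function $F(y,w)=p(c,w)-p(y,w)$. It shows
that $c\notin\N_W$ for almost every $W$. Since $C$ is countable, for almost every $W$
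the set $\N_W$ misses all of $C$. Then no piece of $\N_W\cap P$ is open in $P$, and
(C) gives $\dim(\N_W\cap P)<\dim P\leq D$. Taking the union over the pieces $P$
completes the proof.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
Both separation theorems of \cite{DG} follow from testing a random invariant on a
countable dense set. The proof uses strong separation only to know that the
parameters failing on a given pair form a null set, and for the same reason it gains
nothing when this set is smaller. Incidence set arguments do gain: if the failing
parameters have codimension at least $k$, then about $2D/k$ invariants suffice, as
shown for max filters in \cite[Theorem 12]{CIMP}. It would be interesting to find an
equally direct proof of that refinement.

\end{document}
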